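\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\mathbb{V}{\rm ar}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\finvh}{\widehat{f^{-1}}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}}

\begin{document}

\title{Optimal Splits for Minimum Local Distance Density Estimation and Poisson Bounds in High-Dimensional Euclidean Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum local distance density estimator splits a sample into $m$ subsets and averages the volumes of the balls that reach the nearest neighbor in each subset. We ask what is gained when the split is designed instead of random. The gain is large in one and two dimensions. For the Euclidean distance we show that it disappears, in two senses, as the dimension $d$ grows. First, for every periodic point set of unit intensity, the nearest-neighbor volume at a uniform location exceeds $t$ with probability at least $e^{-t}-O(d^{-1/2}\log^{3/2}d)$. In the limit of large subsets, no split improves on the exponential law of the random split by more than this error. Second, suppose that $m=o(d^{1/2}/\log^{5/2}d)$ and that the normalizing factor is at least $1/d$ times the usual one. In the same limit, the relative mean squared error of the estimated reciprocal density is then at least $(1-o(1))/(m+1)$, even if the points are placed freely with knowledge of the density. A random split attains $1/(m+1)$. The argument also shows that Zador's random-coding bound for the optimal mean squared quantization constant is exact up to a factor $1-O(d^{-2}\log^2d)$.
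\end{abstract}

\section{Introduction}

Nearest-neighbor methods are among the oldest tools of nonparametric density estimation. They remain attractive for large samples because they require no length scale and are easy to distribute. In a distributed implementation the sample has to be divided among the processors. The question studied here is how much can be gained by dividing it with care.

The $k$-nearest-neighbor estimate of a density $f$ on $\R^d$ from $N$ observations is $k/[N\omega D_k(x)^d]$, where $\omega$ is the volume of the unit ball and $D_k(x)$ is the distance from $x$ to its $k$th nearest observation \cite{bd,lq}. Garg, Tenorio and Willcox \cite{gtw} proposed the minimum local distance (MLD) estimator as an alternative. It splits the sample into $m$ subsets of size $s$, finds the nearest neighbor of $x$ in each, and estimates $1/f(x)$ by $s+1$ times the average volume of the $m$ resulting balls. They optimized $m$ and $s$ in one dimension and sketched a bivariate version. Related rules for classification and regression are studied in \cite{qdc,rk}. In these works the split is random, so the suitably scaled volumes are asymptotically independent exponential variables. On the line this is wasteful. If the sorted sample is dealt to the subsets in turn, the $m$ searches return exactly the $m$ nearest neighbors. A random split returns about $63\%$ of them and uses balls that are twice as large on average.

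In higher dimensions the choice of a split leads to a geometric problem: how small, and how nearly constant, can the nearest-neighbor volume of a point set be? In the plane the hexagonal lattice makes it smallest \cite{ft}. In high dimensions, Erd\H{o}s, Few and Rogers \cite{efr} showed that congruent balls cannot cover a fixed fraction of space without substantial overlap, but their bound does not match the random arrangement. Hoehner and Kur \cite{hk} proved that random caps are asymptotically optimal for partial coverings of the sphere, for antipodal configurations of $e^{o(\sqrt d)}$ caps. That range does not reach the Euclidean problem. For the mean squared distance, Zador \cite{zador} gave a lower bound from balls and an upper bound from random points, which differ by a factor $1+\Theta(1/d)$. A better lower bound was conjectured in \cite{cs}, and upper bounds for lattices are given in \cite{ord}; we know of no earlier proof that closes Zador's gap. For a range of Gaussian pair energies, random configurations are known to be asymptotically optimal \cite{cdci}, in agreement with the decorrelation principle proposed in \cite{ts}.

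We prove that, for the Euclidean distance and up to an error that vanishes as $d\to\infty$, the nearest-neighbor volume of every periodic point set is stochastically at least as large as that of a Poisson process of the same intensity. We also prove that a sum of $m$ such volumes fluctuates at least as much as a sum of $m$ independent exponentials. This second result needs $m=o(d^{1/2}/\log^{5/2}d)$ and a polynomial bound on the intensity. In the limit of large subsets, the two results show that the random split of \cite{gtw} is asymptotically optimal in high dimensions for the size of the balls and, under the restrictions just given, for the relative mean squared error (MSE).

The idea of the proofs is that in high dimensions the randomness of the sample can be replaced by randomness of the point of evaluation. A small Gaussian displacement of a uniform point leaves it uniform, yet it changes the nearest neighbor. Each of many candidates has a small chance of becoming the new one, and these events are essentially Gaussian half-spaces. It remains to show that they cannot be negatively dependent to any useful degree. Invariance under such displacements is a known source of Poisson statistics for independent particles \cite{liggett,ra}; here the correlations are dictated by an arbitrary point set.

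Section~\ref{sec:theory} states the geometric bounds and their consequences for the estimator. Section~\ref{sec:algo} constructs a split that asymptotically minimizes the volumes in any fixed dimension, and Section~\ref{sec:ex} gives examples. Limitations and open questions are discussed in Section~\ref{sec:conc}. The proofs are in Appendix~\ref{sec:proofs}. Throughout, $C$ denotes an absolute constant whose value may change.

\section{Theoretical framework}\label{sec:theory}

For $S\subset\R^d$ let
\[
v(x;S)=\omega\,\dist(x,S)^d
\]
be the volume of the Euclidean ball around $x$ that reaches $S$. We call a nonempty set $S$ \emph{periodic} if it is invariant under $p\Z^d$ for some $p>0$ and has finitely many points in $[0,p)^d$. Its \emph{intensity} $\rho$ is its number of points per unit volume. With $U$ uniform on $[0,p)^d$, we put
\[
V_S=\rho\,v(U;S).
\]
The union bound gives $\Prob(V_S\le t)\le t$, with equality on $[0,1]$ when balls tile the space. If $S$ is generated by many independent uniform points, then $V_S$ is nearly distributed as a standard exponential variable, which we denote by $\mathcal E$. For $d\ge2$ we write
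\[
\varepsilon_d=\frac{\log^{3/2}d}{\sqrt d},\qquad
\kappa=\kappa_{m,d}=\Big(\frac{m^2}{d}\Big)^{1/10}\sqrt{\log d}.
\]

\subsection{Bounds for first order statistics}

We begin with a one-sided version of \v{S}id\'ak's inequality \cite{sidak}. Let $\phi$ and $\Phi$ be the standard normal PDF and CDF, and let $\bar\Phi=1-\Phi$. For $t>0$ let $a(t)>0$ be the unique $a$ for which the $N(a,1)$ law conditioned on $(-\infty,t)$ has mean zero.

\begin{lemma}\label{lem:sidak}
Let $G$ be a standard Gaussian vector in $\R^d$, let $e_i$ be finitely or countably many unit vectors, and let $t_i>0$. Then
\[
\Prob\big(\langle G,e_i\rangle<t_i\ \text{for all }i\big)\ge\prod_i\Phi\big(t_i-a(t_i)\big).
\]
Moreover, $-\log\Phi(t-a(t))\le(1+e^{-t^2/3})\,\bar\Phi(t)$ for all large $t$.
\end{lemma}

The replacement of symmetry by centering in Gaussian correlation inequalities is due to Szarek and Werner \cite{sw} and was developed in \cite{mnt}. Centering half-spaces by exponential tilts is an idea from work on the weak simplex conjecture \cite{mulgund}. We give a short direct proof of the form that we need. It leads to the first main result.

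\begin{thm}\label{thm:void}
Let $d\ge2$ and let $S\subset\R^d$ be any periodic set. Then:
\begin{itemize}
\item[(i)] $\Prob(V_S>t)\ge e^{-t}-C\varepsilon_d$ for all $t\ge0$.
\item[(ii)] $\Ex\min\{V_S,d\}\ge1-Cd^{-1}\log^2d$.
\item[(iii)] $\Ex V_S^{2/d}\ge\Gamma(1+2/d)-Cd^{-2}\log^2d$.
\end{itemize}
\end{thm}

Let $q_d=\inf_S d^{-1}\rho^{2/d}\,\Ex\dist(U,S)^2$ be the optimal mean squared quantization constant. Zador's bounds \cite{zador} are
\begin{equation}\label{eq:zador}
\frac{1}{(d+2)\,\omega^{2/d}}\le q_d\le\frac{\Gamma(1+2/d)}{d\,\omega^{2/d}}.
\end{equation}
Since $q_d=\inf_S\Ex V_S^{2/d}/(d\omega^{2/d})$, parts (i) and (iii) give the following.

\begin{corollary}\label{cor:geom}
(i) A periodic arrangement of congruent balls with total volume $t$ per unit volume covers at most a fraction $1-e^{-t}+C\varepsilon_d$ of $\R^d$. Random arrangements approach $1-e^{-t}$.

(ii) The constant $q_d$ equals the upper bound in \eqref{eq:zador} times $1-O(d^{-2}\log^2d)$.
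\end{corollary}

Theorem~\ref{thm:void} does not control fluctuations. The volumes could be large but nearly constant, or those of different subsets could compensate each other. To exclude this we use the next lemma.

\begin{lemma}\label{lem:diam}
Let $d\ge2$, let $S$ be periodic with intensity $\rho$, and let $R>0$ and $0<\epsilon\le1$. The probability that the ball of radius $R$ around $U$ contains points $y,y'\in S$ with $|y-y'|^2\ge2(1+\epsilon)R^2$ is at most
\[
2\sqrt d\,\rho\,\omega R^d\,e^{-d\epsilon^2/16}.
\]
\end{lemma}

Thus, as seen from a typical location, no two near neighbors form a noticeably obtuse angle. This is an analogue of Talagrand's positivity principle for overlaps \cite{tal}. It allows us to apply Neeman's multivariate form of Borell's noise stability theorem \cite{neeman}, and gives the second main result.

\begin{thm}\label{thm:var}
Let $d\ge2$ and let $S_1,\dots,S_m\subset\R^d$ be periodic sets with a common period. Let $\rho$ be the sum of their intensities and let $0<\tau\le d^3/\rho$. Then
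\[
\Ex\min\Big\{\Big(\frac1\tau\sum_{j=1}^m v(U;S_j)-1\Big)^2,\ 4d^3\Big\}\ge\frac{1-C\kappa_{m,d}}{m+1}.
\]
\end{thm}

\subsection{Estimators and their properties}

Let $f$ be any density on $\R^d$. Let $X,X_1,\dots,X_N$ be iid with density $f$, where $X$ is the point of evaluation. A \emph{split} is a partition of $X_1,\dots,X_N$ into subsets $S_1,\dots,S_{m_N}$ of size $s_N=N/m_N$. It may depend on the sample, on $f$ and on extra randomness, but not on $X$. For a continuous nondecreasing function $\psi:[0,\infty]\to[0,1]$, we measure the size of the balls by
\[
J_N(\psi)=\frac1{m_N}\sum_{j=1}^{m_N}\Ex\,\psi\big(s_Nf(X)\,v(X;S_j)\big).
\]
We also define $e_d(\psi)=\inf_S\Ex\psi(V_S)$, where the infimum is over periodic sets.

\begin{thm}\label{thm:split}
Fix $d$ and $f$, and let $s_N\to\infty$.
\begin{itemize}
\item[(i)] Every sequence of splits has $\liminf J_N(\psi)\ge e_d(\psi)$. If also $m_N\to\infty$, then some sequence of splits has $J_N(\psi)\to e_d(\psi)$.
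\item[(ii)] Random splits have $J_N(\psi)\to\Ex\psi(\mathcal E)$, and for $d\ge2$,
\[
0\le\Ex\psi(\mathcal E)-e_d(\psi)\le C\varepsilon_d.
\]
\item[(iii)] Let $d\ge2$, $m_N\to\infty$ and $k_N/m_N\to t\in(0,\infty)$. Let $M_N$ be the number of the $k_N$ nearest observations to $X$ that are nearest to $X$ within their own subsets. Then every sequence of splits has
\[
\limsup\,\Ex M_N/m_N\le1-e^{-t}+C\varepsilon_d .
\]
\end{itemize}
\end{thm}

There is no upper restriction on the number of subsets in Theorem~\ref{thm:split}. We turn next to the accuracy that can be obtained from a fixed number $m$ of searches. A designed split may need its own normalization, so we introduce a constant $c>0$ and set
\[
\finvh(x)=\frac{c\,s}{m}\sum_{j=1}^m v(x;S_j).
\]
The normalization of \cite{gtw} corresponds asymptotically to $c=1$. To avoid tail conditions on $f$, we define the asymptotic relative MSE as
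\[
\mathcal R=\lim_{K\to\infty}\liminf_{s\to\infty}\Ex\min\Big\{\big(f(X)\finvh(X)-1\big)^2,\,K\Big\}.
\]

\begin{thm}\label{thm:risk}
Fix $d\ge2$, $f$, $m$ and $c\ge1/d$. For each $s$ let $S_1,\dots,S_m$ be any sets of at most $s$ points of $\R^d$, possibly random but independent of $X$. Then
\[
\mathcal R\ge\frac{1-C\kappa_{m,d}}{m+1}.
\]
A random split of an iid sample, with $c=m/(m+1)$, has $\mathcal R=1/(m+1)$.
\end{thm}

The sets in Theorem~\ref{thm:risk} need not consist of observations. They may be lattices or optimized codebooks built with full knowledge of $f$. When $m=o(d^{1/2}/\log^{5/2}d)$, this freedom lowers $\mathcal R$ by a factor that tends to one.

\section{Construction of an optimal split}\label{sec:algo}

The value $e_d(\psi)$ in Theorem~\ref{thm:split}(i) is attained by making each subset look locally like a translate of a good periodic set. The inputs of Algorithm~\ref{alg:split} are as follows: (1) a periodic set $P$ of intensity one and period $p$; (2) an integer $L$ so large that the cells of the grid $(p/L)\Z^d$ contain at most one point of $P$ each; (3) a slack parameter $\eta\in(0,1/2)$; (4) finitely many cubes $Q$ of a grid $\ell\Z^d$, together with the averages $f_Q>0$ of $f$ over them. The construction uses $f$, since its purpose is to show that the lower bound is sharp.

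\begin{algorithm}[!h]
\caption{Splits a sample into $m$ subsets of size $s$ that follow the pattern $P$.}\label{alg:split}
\begin{algorithmic}[1]
\State Set $h=p/L$ and divide $\R^d$ into cells of side $h$
\State Assign the translates $P+z$, $z\in h\{0,\dots,L-1\}^d$, cyclically to the subsets
\For{each cube $Q$}
\State Dilate the cells and the translates by $[(1-2\eta)sf_Q]^{-1/d}$
\For{each dilated cell contained in $Q$}
\State Each subset whose translate meets the cell requests one observation
\State If the cell has enough observations, meet all its requests
\EndFor
\EndFor
\State Fill the subsets to size $s$ with the unused observations
\end{algorithmic}
\end{algorithm}

\section{Examples}\label{sec:ex}

The following examples show that the conclusions of Section~\ref{sec:theory} depend on the dimension being large.

\subsection{One dimension}

For $S=\Z$ the variable $V_S$ is uniform on $[0,1]$, which is optimal by the union bound. When $m_N\to\infty$, this law is attained by dealing the sorted sample to the subsets in turn. Indeed, the $m$ nearest neighbors of any point are consecutive order statistics, so they lie in different subsets.

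The error in Theorem~\ref{thm:risk} can be removed altogether. Let $f$ be uniform on $[0,1]$, and let $S_1$ and $S_2$ be grids of spacing $1/s$ that are offset by $1/(2s)$. Away from the endpoints, $v(x;S_1)+v(x;S_2)=1/s$. Hence $\mathcal R=0$ for $m=c=2$.

\subsection{Two dimensions}

By Fejes T\'oth's theorem on sums of moments \cite{ft}, the hexagonal lattice attains $e_2(\psi)$ for every $\psi$. For this lattice $\Ex V_S=5\pi/(18\sqrt3)$, and $\Prob(V_S\le1)$ is the area common to a regular hexagon and a concentric disk, both of unit area. The table compares the best splits with the random one when $m_N,s_N\to\infty$.

\begin{center}
\begin{tabular}{lcccc}
\hline
 & $d=1$ & $d=2$ & $d\to\infty$ & random split\\
\hline
Mean of the limiting scaled volume & $0.5$ & $0.504$ & $1$ & $1$\\
Share of the $m$ nearest neighbors found & $1$ & $0.963$ & $0.632$ & $0.632$\\
\hline
\end{tabular}
\end{center}

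\subsection{Many subsets in a fixed dimension}

Some restriction on $m$ is necessary for the bound $1/(m+1)$ to hold approximately. Let $d\ge2$, let $f$ be uniform on the unit cube, and take a periodic set $P$ with $\Ex V_P\le2$. Divide its period cube into $m=L^d$ equal subcubes, and shift $P$ by an independent uniform point of each subcube. The function $v(\cdot\,;P)$ is Lipschitz, so its average over these stratified shifts is unbiased and has variance $O(m^{-1-2/d})$. After rescaling the shifted sets to have at most $s$ points in the cube, we obtain $\mathcal R=O(m^{-1-2/d})$ with $c=1/\Ex V_P$. The implied constant depends on $d$.

\section{Discussion and generalizations}\label{sec:conc}

We have reduced the problem of finding the split with the smallest balls to an extremal problem for periodic sets, and solved that problem as $d\to\infty$. For $m=o(d^{1/2}/\log^{5/2}d)$ and $c\ge1/d$, we have also found the smallest asymptotic relative MSE that an average of $m$ nearest-neighbor volumes can have. In both cases the random split gives the answer. The constants have not been optimized, and the bounds are not intended for numerical use in moderate dimensions.

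The choice of norm matters. The bivariate estimator in \cite{gtw} uses the maximum norm. The proof of Theorem~\ref{thm:split}(i) applies to any norm, and cubes tile the space, so for the maximum norm the best split produces the uniform law in every dimension. It would be interesting to know which norms behave like the Euclidean one. Two other questions remain open. One is the true order of the errors in Theorem~\ref{thm:void}. The other is how many subsets are needed before design reduces the MSE by a constant factor; Theorem~\ref{thm:risk} shows that, for $c\ge1/d$, at least $d^{1/2-o(1)}$ are required.

\appendix
\section{Proofs}\label{sec:proofs}

\pf{Lemma~\ref{lem:sidak}}
The mean of $N(a,1)$ conditioned on $(-\infty,t)$ is $a-\phi(t-a)/\Phi(t-a)$. It increases in $a$ and in $t$, is negative at $a=0$, and tends to $t$ as $a\to\infty$. Hence $a(t)$ is well defined and decreasing.

Let $\gamma$ be the law of $G$. For an open convex set $K\ni0$ define
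\[
I(K)=\min_{\theta\in\R^d}\int_Ke^{\langle\theta,x\rangle}\,d\gamma(x).
\]
The minimum is attained because $K$ contains a ball around zero. We have $I(\R^d)=1$ and $I(K)\le\gamma(K)$. By induction, rotation invariance and passage to the limit, it is enough to show that
\begin{equation}\label{eq:step}
I(K')\ge\Phi(t-a)\,I(K),\qquad K'=K\cap\{x_1<t\},\quad a=a(t).
\end{equation}

Let $\theta$ be a minimizer for $K'$, so that $\int_{K'}x\,e^{\langle\theta,x\rangle}d\gamma=0$. Write the $x_1$-marginal density of $1_Ke^{\langle\theta,x\rangle}d\gamma$ as $h(u)\phi(u-a)$. The function $h$ is log-concave, since marginals of log-concave functions are log-concave \cite{prekopa}. Let $\nu$ be $N(a,1)$ conditioned on $(-\infty,t)$, and let $\bar h=\int h\,d\nu>0$. Then $I(K')=\bar h\,\Phi(t-a)$, and $h-\bar h$ is orthogonal in $L^2(\nu)$ to both $1$ and $u$.

Suppose that $h(u_1)>\bar h$ for some $u_1\ge t$. The set $\{h>\bar h\}$ is an interval containing $u_1$, and it does not contain all of $(-\infty,t)$. So there is a finite $u_0\le t$ with $(h(u)-\bar h)(u-u_0)\ge0$ on $(-\infty,t)$. This function has $\nu$-integral zero, and therefore $h=\bar h$ a.e.\ on $(-\infty,t)$. Log-concavity then gives $h(u_1)\le\bar h$, a contradiction. Hence $h\le\bar h$ on $[t,\infty)$, and
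\[
I(K)\le\int h(u)\phi(u-a)\,du\le\bar h.
\]
This proves \eqref{eq:step}.

For large $t$ we have $a\le1$, and so $a=\phi(t-a)/\Phi(t-a)\le2\phi(t-1)$. The bound $\phi(u)/\bar\Phi(u)\le u+1$ for $u\ge0$ gives $\bar\Phi(t-a)\le e^{a(t+1)}\bar\Phi(t)$. The last assertion follows from $-\log(1-x)\le x(1+x)$ on $[0,1/2]$. $\square$

\medskip
The proofs of Theorems~\ref{thm:void} and \ref{thm:var} use the following notation. We may assume that $d$ is large, since otherwise the statements hold by the choice of $C$. Dilate $S$ so that $\rho\,\omega\,d^{d/2}=1$, and put $w(z)=(z_+/d)^{d/2}$. Then
\begin{equation}\label{eq:count}
\Ex\,\#\{y\in S:|U-y|^2\le z\}=w(z),\qquad w(z+x)\le w(z)e^{dx/(2z)}\quad(z>0).
\end{equation}
In particular $w(d+2u)\le e^u$. Let $0<T\le d/4$, let $G$ be a standard Gaussian vector independent of $U$, and set
\[
\sigma=\sqrt{T/d},\quad U'=U+\sigma G,\quad\Delta=\sigma^2|G|^2-T,\quad
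G_y=\frac{\langle G,y-U\rangle}{|y-U|}.
\]
By periodicity, the configuration $S-U'$ has the same law as $S-U$ and is independent of $G$. Expanding the square gives
\begin{equation}\label{eq:expand}
|U'-y|^2=|U-y|^2+T+\Delta-2\sigma|U-y|\,G_y .
\end{equation}
The chi-squared moment generating function and Chernoff's bound give
\begin{equation}\label{eq:chi}
\Ex e^{\lambda\Delta}\le e^{2\lambda^2T^2/d}\ \ (|\lambda|T\le d/4),\qquad
\Prob\Big(|\Delta|>7T\sqrt{\tfrac{\log d}{d}}\Big)\le2d^{-6}.
\end{equation}

\pf{Theorem~\ref{thm:void}}
Take $T=64\log d$. Let $D=\dist(U',S)$ and $Y=D^2-\Delta$. Then $w(D^2)$ has the law of $V_S$, and $D$ is independent of $\Delta$. By \eqref{eq:count} and \eqref{eq:chi},
\begin{equation}\label{eq:smooth}
\Ex\,w(z\pm\Delta)\le e^{2T^2/d}\,w(z)\qquad(z\ge d/2).
\end{equation}
Fix $z\in[d/2,\,d+6\log d]$. By \eqref{eq:expand}, $Y>z$ if and only if
\[
G_y<t_y:=\frac{|U-y|^2+T-z}{2\sigma|U-y|}\qquad\text{for all }y\in S.
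\]
The variable $W=\sum_y\bar\Phi(t_y)$ is a function of $U$, and
\[
\Ex W=\Ex\,\#\{y:|U'-y|^2\le z+\Delta\}=\Ex\,w(z+\Delta).
\]
With probability at least $1-d^{-3}$, every $y$ has $|U-y|^2\ge d-6\log d$. Since $z>T$, the threshold $t_y$ increases with $|U-y|$. On this event, therefore,
\[
t_y\ge\frac{T-12\log d}{2\sqrt T}\ge3\sqrt{\log d},
\]
and Lemma~\ref{lem:sidak} gives $\Prob(Y>z\mid U)\ge\exp\{-(1+d^{-3})W\}$. By Jensen's inequality and \eqref{eq:smooth}, we obtain $\Prob(Y>z)\ge e^{-(1+\eta)w(z)}-d^{-3}$, where
\[
1+\eta=(1+d^{-3})e^{2T^2/d},\qquad\eta\le Cd^{-1}\log^2d.
\]
For $z<d/2$ we use monotonicity and $w(d/2)=2^{-d/2}$. For $z>d+6\log d$ we have $e^{-w(z)}\le d^{-3}$. Thus
\begin{equation}\label{eq:master}
\Prob(Y>z)\ge e^{-(1+\eta)w(z)}-2d^{-3}\qquad\text{for all }z\in\R.
\end{equation}

(i) For $t<2^{-d/2}$ the union bound is enough. Otherwise $t=w(z)$ with $z\ge d/2$. Put $\beta=7T\sqrt{\log d/d}\le C\varepsilon_d$. By \eqref{eq:count}, \eqref{eq:chi} and \eqref{eq:master},
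\[
\Prob(V_S>t)\ge\Prob(Y>z+\beta)-2d^{-6}\ge\exp\{-(1+\eta)e^\beta t\}-4d^{-3}.
\]
The result follows because $e^{-(1+x)t}\ge e^{-t}-x$ for $x\ge0$.

(ii) Integrating \eqref{eq:master} gives $\Ex\min\{w(Y),d\}\ge1-Cd^{-1}\log^2d$. On the other hand, \eqref{eq:smooth} at $z=\max\{D^2,d/2\}$ gives
\[
\Ex\big[\min\{w(Y),d\}\mid D\big]\le(1+\eta)\big(\min\{w(D^2),d\}+2^{-d/2}\big).
\]
Taking expectations proves (ii).

(iii) We have $Y_-\le|\Delta|1_{Y\le0}$ and $\Prob(Y\le0)\le2d^{-3}$, so $\Ex Y_-\le C/d$ by the Cauchy--Schwarz inequality. Since $\Ex\Delta=0$,
\[
\Ex D^2=\Ex Y\ge\int_0^{2d}\Prob(Y>z)\,dz-\frac Cd\ge d\,\Gamma(1+2/d)(1+\eta)^{-2/d}-\frac Cd .
\]
Finally, $\Ex V_S^{2/d}=\Ex D^2/d$. $\square$

\pf{Lemma~\ref{lem:diam}}
Let $g_b$ be the density of $N(0,bI_d)$. Take $b=R^2/d$ and $b'=(1+\epsilon)b$. On the ball of radius $R$ we have $g_b\ge g_*=(2\pi eb)^{-d/2}$, and Stirling's formula gives $1/g_*\le2\sqrt d\,\omega R^d$. Define
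\[
H(x)=g_*^{-2}\sum g_b(x-y)\,g_b(x-y'),
\]
where the sum is over pairs in $S$ with $|y-y'|^2\ge2(1+\epsilon)R^2$. The event in the lemma implies $H(U)\ge1$.

We have $g_b(x-y)g_b(x-y')=g_{2b}(y-y')\,g_{b/2}\big(x-\frac{y+y'}2\big)$. Convolution in $x$ with $g_{(b'-b)/2}$ therefore turns this product into $g_{b'}(x-y)g_{b'}(x-y')$ multiplied by
\[
\frac{g_{2b}(y-y')}{g_{2b'}(y-y')}
=(1+\epsilon)^{d/2}\exp\Big\{-\frac{\epsilon|y-y'|^2}{4(1+\epsilon)b}\Big\}
\le\big[(1+\epsilon)e^{-\epsilon}\big]^{d/2}\le e^{-d\epsilon^2/8}.
\]
Hence $H*g_{(b'-b)/2}\le B^2$, where
\[
B(x)=g_*^{-1}e^{-d\epsilon^2/16}\sum_{y\in S}g_{b'}(x-y).
\]
Adding an independent Gaussian vector to $U$ does not change the law of $H(U)$. Markov's inequality, applied conditionally on $U$, now gives
\[
\Prob(H(U)\ge1)\le\Ex\min\{1,B(U)^2\}\le\Ex B(U)=\rho\,g_*^{-1}e^{-d\epsilon^2/16}.\qquad\square
\]

\medskip
The next proof uses the following theorem of Neeman \cite{neeman}. Let $M$ be a $k\times k$ correlation matrix with nonnegative entries, and let $(Z_1,\dots,Z_k)$ be a centered Gaussian vector in $(\R^n)^k$ with covariance $M\otimes I_n$. Then for measurable sets $A_i\subset\R^n$, the probability $\Prob(Z_i\in A_i\text{ for all }i)$ does not decrease when the $A_i$ are replaced by half-spaces $\{x_1<\alpha_i\}$ of the same standard Gaussian measures. Take $n=2$ and let the $A_i$ be quadrants. For $\xi\sim N(0,M)$ and coordinatewise inequalities, this gives
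\begin{equation}\label{eq:neeman}
\Prob(\xi<\alpha)\,\Prob(\xi<\alpha')\le\Prob(\xi<\alpha'')
\quad\text{if }\ \Phi(\alpha_i'')=\Phi(\alpha_i)\Phi(\alpha_i')\ \text{for all }i.
\end{equation}
The value $+\infty$ is allowed for the thresholds.

\pf{Theorem~\ref{thm:var}}
Let $S$ be the union of the $S_j$, with points counted by multiplicity, and normalize it as in \eqref{eq:count}. Lemma~\ref{lem:diam} and its proof remain valid with multiplicities. Put $V_j=w(\dist(U',S_j)^2)$ and write $\tau$ for $\rho\tau$. We have to bound the truncated mean of $(\sum_jV_j/\tau-1)^2$, where $\tau\le d^3$. If $\tau\le1/4$, then $\Prob(V_1>2\tau)\ge1/2$ and the result follows. So let $\tau>1/4$.

We may assume that $\kappa$ is smaller than any fixed constant, since otherwise the bound is trivial. Then $m\le\sqrt d$. Set
\[
T=(d/m^2)^{1/5}=\kappa^{-2}\log d,\qquad A=6\log d,\qquad b=\tau d,
\]
and let $F=\tau^{-1}\sum_j\min\{V_j,2b\}$. We have $F\le2d^{3/2}$, and $F\ge1$ whenever some $V_j$ is truncated. It is therefore enough to bound $\Ex(F-1)^2$ from below.

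\emph{Step 1: A Gaussian model.} Define
\begin{gather*}
u_y=\tfrac12(|U-y|^2-d),\qquad u_y'=\tfrac12(|U'-y|^2-d),\\
\mathcal N=\{y\in S:u_y\le T/2+20\kappa T\}.
\end{gather*}
The set $\mathcal N$ lies in the ball of squared radius $d+2T$ around $U$, and so $\Ex\,\#\mathcal N\le e^T$. Let $\Omega$ be the event that all $u_y\ge-A$ and that $\mathcal N$ has squared diameter at most $2(1+\epsilon)(d+2T)$, where $\epsilon=8\sqrt{T/d}$. This event depends only on $U$. By \eqref{eq:count} and Lemma~\ref{lem:diam}, $\Prob(\Omega^c)\le2d^{-6}$. On $\Omega$, all $y,y'\in\mathcal N$ satisfy
\[
\langle y-U,y'-U\rangle\ge(d-2A)-(1+\epsilon)(d+2T)\ge-C\epsilon d .
\]
Thus, given $U$, the correlations of $(G_y)_{y\in\mathcal N}$ are at least $-\delta$, where $\delta=C\sqrt{T/d}$. With an independent standard normal variable $Z$, put
\[
\xi_y=\frac{G_y+\sqrt\delta\,Z}{\sqrt{1+\delta}},\qquad
\tilde u_y=u_y+\frac T2-\sqrt T\,\xi_y .
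\]
On $\Omega$ the $\xi_y$ are conditionally standard normal with nonnegative correlations. Define
\[
\tilde V_j=\min_{y\in\mathcal N\cap S_j}e^{\tilde u_y},\qquad
W_j=\min\{\tilde V_j,2b\},\qquad\tilde F=\frac1\tau\sum_jW_j,
\]
where an empty minimum is $+\infty$.

\emph{Step 2: The model approximates $F$.} Outside an event of probability $Cd^{-6}$, the event $\Omega$ occurs and the following hold:
\begin{itemize}
\item[(a)] $u_y'\ge-A$ for all $y$, $|\Delta|\le7T\sqrt{\log d/d}$, and $|Z|\le4\sqrt{\log d}$;
\item[(b)] $|G_y|\le2\sqrt T$ for all $y\in\mathcal N$;
\item[(c)] every $y$ with $u_y'\le A$ belongs to $\mathcal N$.
\end{itemize}
Statement (a) follows from \eqref{eq:count} and \eqref{eq:chi}. Statement (b) fails with probability at most $e^T\cdot2e^{-2T}$. For (c), write
\[
u_y=u_y'+T/2+\Delta/2+\sigma\langle G,y-U'\rangle .
\]
The configuration $S-U'$ is independent of $G$ and has on average at most $d^6$ points with $u_y'\le A$. By the union bound, with probability at least $1-d^{-6}$ all of them satisfy
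\[
\sigma\langle G,y-U'\rangle\le2\sqrt T\cdot5\sqrt{\log d}=10\kappa T.
\]
Since $A+|\Delta|/2\le7\kappa T$ under (a), this proves (c).

On this good event, \eqref{eq:expand} shows that for $y\in\mathcal N$,
\[
|\tilde u_y-u_y'|\le CT\Big(\delta+\frac Td\Big)+\sqrt{T\delta}\,|Z|+\frac{|\Delta|}2
\le C\sqrt{T\delta\log d}\le\frac{C\kappa}{\sqrt m}.
\]
Here we used $T\delta=C/(mT)$. We also have $\log w(d+2u)=u+O(A^2/d)$ for $|u|\le A$, and $\log(2b)\le A-1$. By (a) and (c), it follows that $W_j$ and $\min\{V_j,2b\}$ agree within a factor $\exp(C\kappa/\sqrt m)$. Off the good event we use $F,\tilde F\le2d^{3/2}$. Altogether, in the norm of $L^2(\Prob)$,
\begin{equation}\label{eq:approx}
\|\tilde F-F\|_2\le\frac{C\kappa}{\sqrt m}\,\|F\|_2+Cd^{-3/2}.
\end{equation}

\emph{Step 3: Fluctuations in the model.} In this step we condition on a value of $U$ in $\Omega$. Let
\[
H_j(v)=\Prob(\tilde V_j>v),\qquad t_y(v)=\frac{u_y+T/2-\log v}{\sqrt T}.
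\]
Then $\tilde V_j>v$ if and only if $\xi_y<t_y(v)$ for all $y\in\mathcal N\cap S_j$. For $i\ne j$, inequality \eqref{eq:neeman} gives
\[
\Prob(\tilde V_i>v,\ \tilde V_j>v')\ge H_i(v)H_j(v').
\]
Integrating over $[0,2b]^2$ shows that $W_i$ and $W_j$ have nonnegative covariance.

To bound the individual variances, let $\Theta_y(v)=-\log\Phi(t_y(v))$. The bound $\phi(t)/\bar\Phi(t)\le t_++1$ and its reflection imply
\[
\frac{\phi(t)}{-\Phi(t)\log\Phi(t)}\le t_++C\qquad(t\in\R).
\]
For $y\in\mathcal N$ and $v\ge d^{-6}$ we have $t_y(v)\le(1+26\kappa)\sqrt T$. Hence $d\log\Theta_y/d\log v\le1+\chi$ with $\chi=C\kappa$, so $\Theta_y(v)/v^{1+\chi}$ is nonincreasing for $v\ge d^{-6}$. For $v,v'\ge d^{-6}$ this gives
\[
\Theta_y(v)+\Theta_y(v')\ge\Theta_y\big((v^{1+\chi}+v'^{\,1+\chi})^{1/(1+\chi)}\big)
\ge\Theta_y\big(2^{-\chi}(v+v')\big).
\]
A second application of \eqref{eq:neeman} therefore yields
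\[
H_j(v)H_j(v')\le H_j\big(2^{-\chi}(v+v')\big).
\]
Integrating over $[d^{-6},b]^2$, we find
\begin{equation}\label{eq:nwu}
\Big(\int_{d^{-6}}^bH_j\Big)^2\le\int_0^{2b}v\,H_j(2^{-\chi}v)\,dv\le\frac{4^\chi}2\,\Ex W_j^2 .
\end{equation}

Let $\mu_j=\Ex W_j$ and $\mu=\sum_j\mu_j$. If $\mu\ge2\tau$, then $\Ex(\tilde F-1)^2\ge1$. Suppose that $\mu<2\tau$. We claim that
\begin{equation}\label{eq:varj}
\Var\,W_j\ge(1-C\kappa)\mu_j^2-4d^{-6}\mu_j .
\end{equation}
This is clear if $\Ex W_j^2\ge2\mu_j^2$. Otherwise $bH_j(b)\le\Ex W_j^2/b\le4\mu_j/d$, and so
\[
\int_{d^{-6}}^bH_j\ge\mu_j-d^{-6}-bH_j(b)\ge(1-4/d)\mu_j-d^{-6}.
\]
Substitution in \eqref{eq:nwu} gives \eqref{eq:varj}. The covariances are nonnegative and $\sum_j\mu_j^2\ge\mu^2/m$. With $x=\mu/\tau$ we therefore have
\[
\Ex(\tilde F-1)^2\ge(x-1)^2+\frac{1-C\kappa}m\,x^2-32d^{-6}\ge\frac{1-C\kappa}{m+1},
\]
where the last step minimizes over $x$ and enlarges $C$.

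\emph{Step 4: Conclusion.} Averaging over $U$ gives the same bound for $\|\tilde F-1\|_2^2$, with a larger $C$. If $\|F-1\|_2\ge1$ there is nothing to prove. Otherwise $\|F\|_2\le2$, and \eqref{eq:approx} gives
\[
\|F-1\|_2\ge\sqrt{\frac{1-C\kappa}{m+1}}-\frac{C\kappa}{\sqrt m}.
\]
Squaring completes the proof. $\square$

\medskip
The last two proofs use a localization. Let $f_\ell$ equal the average $f_Q$ of $f$ on each cube $Q$ of the grid $\ell\Z^d$. Then $f_\ell\to f$ in $L^1$ as $\ell\to0$, and hence $f_\ell(X)/f(X)\to1$ in probability. If $\Lambda$ is continuous on $[0,\infty]$, then $\sup_t|\Lambda(at)-\Lambda(t)|\to0$ as $a\to1$. Consequently,
\begin{equation}\label{eq:local}
\int\Lambda(fg)\,f-\sum_{Q:f_Q>0}f_Q\int_Q\Lambda(f_Q\,g)\longrightarrow0\qquad(\ell\to0),
\end{equation}
uniformly over measurable $g\ge0$. Next choose $r_s\to0$ with $sr_s^d\to\infty$. If $x\in Q$ is farther than $r_s$ from the boundary of $Q$, then $\min\{\dist(x,S_j),r_s\}$ depends only on $S_j\cap Q$. For fixed $Q$, changing the sets outside $Q$ thus changes the integrals below by $o(1)$ as $s\to\infty$, uniformly in the sets.

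\pf{Theorem~\ref{thm:split}}
(i) Fix a cube $Q$ with $f_Q>0$, and let $n_Q$ be the number of observations in it. Place translates of the sets $S_j\cap Q$ in a row of $m_N$ adjacent copies of $Q$, and repeat the row periodically. This gives a periodic set $S$ of intensity
\[
\frac{n_Q}{m_N|Q|}=s_Nf_Q\,(1+o_P(1)).
\]
Hence
\[
\frac1{m_N|Q|}\sum_j\int_Q\psi\big(s_Nf_Q\,v(x;S_j)\big)\,dx=\Ex_U\psi(V_S)+o_P(1)\ge e_d(\psi)+o_P(1).
\]
The lower bound follows from Fatou's lemma and \eqref{eq:local}.

For attainability, apply Algorithm~\ref{alg:split}, and write $m,s$ for $m_N,s_N$. Each subset makes $(1-2\eta)sf_Q|Q|(1+o(1))$ requests in $Q$, so it receives at most $s$ points when $N$ is large. Each cell is met by $p^d$ of the $L^d$ translates, and so it receives at most $p^d\lceil m/L^d\rceil=mh^d(1+o(1))$ requests.

Call a cell in $Q$ deficient if the average of $f$ over it is less than $(1-\eta)f_Q$. The deficient cells have total $f_\ell$-measure at most $\|f-f_\ell\|_1/\eta$. In any other cell the number of observations is binomial with mean at least $mh^d(1-\eta)/(1-2\eta)$. By Chebyshev's inequality, its requests are met with probability tending to one, uniformly over the cells.

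The nearest point of a translate to $x$ lies within a bounded number of cells of $x$, with a bound depending only on $P$ and $L$. If the request in that point's cell is met, then $\dist(x,S_j)$ exceeds the distance to the translate by at most a cell diameter. Filling the subsets only decreases distances. Therefore
\[
\limsup_NJ_N(\psi)\le\Ex\,\psi\Big(\frac{\omega\,[\dist(U,P)+h\sqrt d\,]^d}{1-2\eta}\Big)+\epsilon',
\]
where, for fixed $P$, $L$ and $\eta$, the error $\epsilon'$ is made arbitrarily small by taking $\ell$ small and enough cubes. Choose $P$ nearly optimal, $L$ large and $\eta$ small, and use a diagonal sequence.

(ii) A subset of a random split is an iid sample. At every Lebesgue point $x$ with $f(x)>0$,
\begin{equation}\label{eq:random}
\Prob\big(sf(x)\,v(x;S_j)>t\big)=\Big(1-\frac{t+o(1)}s\Big)^s\to e^{-t}.
\end{equation}
Hence $J_N(\psi)\to\Ex\psi(\mathcal E)$, and (i) gives $e_d(\psi)\le\Ex\psi(\mathcal E)$. The other inequality follows by integrating Theorem~\ref{thm:void}(i) with respect to $d\psi(t)$.

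(iii) Almost surely, $M_N$ is the number of $j$ with $v(X;S_j)\le\omega D_{k_N}(X)^d$. By Lebesgue differentiation and the law of large numbers for binomial counts, $s_Nf(X)\,\omega D_{k_N}(X)^d\to t$ in probability. Take $t<t'<t''$, and let $\psi$ vanish on $[0,t']$ and equal one on $[t'',\infty]$. Then
\[
\limsup\,\Ex M_N/m_N\le1-\liminf J_N(\psi)\le1-e^{-t''}+C\varepsilon_d .
\]
Let $t''\downarrow t$. $\square$

\pf{Theorem~\ref{thm:risk}}
We may assume that $m\le\sqrt d$ and $C\kappa<1$. Condition on the sets, and use the loss $\Lambda(t)=\min\{(t-1)^2,4d^3\}$. Let $n_Q=\sum_j\#(S_j\cap Q)$, and call $Q$ crowded if $n_Q>d\,msf_Q|Q|$. Since $\sum_Qn_Q\le ms$, the crowded cubes have total $f$-measure at most $1/d$.

Let $Q$ be a cube with $f_Q>0$ that is not crowded. If some $S_j\cap Q$ is empty, the average loss on $Q$ is $4d^3-o(1)$. Otherwise extend each $S_j\cap Q$ periodically. The total intensity is $\rho=n_Q/|Q|$, and $\tau=m/(csf_Q)$ satisfies $\rho\tau\le dm^2/c\le d^3$. Theorem~\ref{thm:var} gives
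\[
\frac1{|Q|}\int_Q\Lambda\big(f_Q\,\finvh(x)\big)\,dx\ge\frac{1-C\kappa}{m+1}-o(1),
\]
uniformly in the sets. Sum over finitely many cubes that carry nearly all the mass, let $s\to\infty$, and then apply \eqref{eq:local}. The crowded cubes cost a factor $1-1/d$, which is absorbed in $1-C\kappa$.

For a random split the subsets are independent. By \eqref{eq:random}, $f(X)\finvh(X)$ converges in law to $c/m$ times a sum of $m$ independent standard exponentials. Hence $\mathcal R=(c-1)^2+c^2/m$, which equals $1/(m+1)$ at $c=m/(m+1)$. $\square$

\end{document}
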